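\documentclass[10pt,final,conference,onecolumn]{IEEEtran}
\usepackage{amsthm,amsmath,amssymb}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[thm]{Example}
\newcommand{\A}{\mathbb{A}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\REG}{\mathit{REG}}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}

\begin{document}
\title{Exchangeable MDL}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that a code that can be extended far enough is nearly matched by
a Bayes mixture. For every code on $N$ letters and every $n\le N$ there
is a prior whose individual-sequence regret on $n$ letters is at most
$1+C\sqrt{n/N}$ times the regret of the code, against all memoryless
sources at once. The constant is absolute and there are no regularity
conditions. It follows that one prior, chosen without knowledge of the
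sample size, attains the minimax regret with leading constant one in
every memoryless model whose minimax regret varies slowly. The same
holds at almost all sample sizes whenever the minimax regret grows more
slowly than every power of $n$, and it can fail for growth of order
$n^{\alpha}$ for each $0<\alpha<1$. The results cover the exotic
exponential families in which Jeffreys prior can never be normalized. In
dimension one the loss is at most of the order of the logarithm of the
minimax regret, and this order is optimal.
\end{abstract}

\section{Introduction}

The minimum description length (MDL) principle selects the normalized
maximum likelihood (NML) code, which depends on the sample size. A
Bayesian uses one exchangeable predictor for all sample sizes.
Harremo\"es \cite{Harremoes} connected the two approaches in exponential
families by treating the data as a prefix of longer finite sequences and
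imposing exchangeability, and he arrived at Jeffreys prior. He also
pointed out exotic families with finite minimax regret in which no
initial string makes Jeffreys prior proper, and for these he suggested
giving up exchangeability.

This leaves the question of what exchangeability costs when there is no
Jeffreys prior, or no parametrization at all. For mean redundancy it
costs nothing, because a mixture is minimax \cite{Haussler}. For
individual-sequence regret the results with leading constant one that we
know of concern special classes, mainly smooth parametric models
\cite{XieBarron,TakeuchiBarron}.

Here we treat arbitrary memoryless models. Exchangeability turns out not
to be needed as a separate assumption: a code that is good on $N$
letters gives a prior that is almost as good on $n$ letters as soon as
the ratio $N/n$ is large. How large the ratio has to be does not depend
on $n$, on the alphabet or on the model. This gives a sharp dividing
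line. If the minimax regret is subpolynomial, exchangeability is free to
first order at almost all sample sizes. At any polynomial rate it may
cost a constant factor at all large sample sizes.

Section \ref{sec:prel} gives definitions and earlier results. The main
theorem is stated in Section \ref{sec:main}. In Section \ref{sec:one} we
construct a single prior for all sample sizes, and in Section
\ref{sec:exp} we return to exponential families. All proofs are in the
appendix.

\section{Preliminaries}\label{sec:prel}

\subsection{Regret}

The alphabet $\A$ is a standard Borel space, and a \emph{code} on $n$
letters is a probability measure $Q$ on $\A^n$. A \emph{prediction
system} is a probability measure on infinite sequences; it gives a code
for each $n$ by marginalization. The \emph{regret} of $Q$ against a
distribution $P$ on $\A$ is
\[
\REG_n(P,Q)=\inf\{r\mid P^n\le \e^{r}Q\}\in[0,\infty].
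\]
This is the R\'enyi divergence of order $\infty$ \cite{Erven}. On a
countable alphabet it equals $\sup_{x^n}\ln(P^n(x^n)/Q(x^n))$.

A \emph{model} $\mathcal P$ is any nonempty set of distributions on
$\A$. Its \emph{minimax regret} is
\[
R_n=\inf_Q\sup_{P\in\mathcal P}\REG_n(P,Q).
\]
The number $\e^{R_n}$ is the mass of the least measure that dominates
all the $P^n$. For a finite model this is the Shtarkov integral of the
maximized likelihood \cite{Shtarkov}, and in general it is the supremum
of these integrals over finite submodels. We have
$R_n\le R_{n+1}$ and $R_n\le nR_1$.

\subsection{Mixtures and exchangeability}

A \emph{prior} $\Pi$ is a probability measure on the set of \emph{all}
distributions on $\A$, and its \emph{mixture} is
$M_\Pi=\int P^\infty\dd\Pi(P)$. By de Finetti's theorem the mixtures are
exactly the exchangeable prediction systems. We put
\[
B_n(\Pi)=\sup_{P\in\mathcal P}\REG_n(P,M_\Pi),\qquad
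B_n=\inf_\Pi B_n(\Pi).
\]
These numbers are nondecreasing in $n$, and $B_n\ge R_n$.

\textbf{Notation} The letters $c$ and $C$ denote positive absolute
constants that may change from line to line. We write $t_+=\max(t,0)$.

\subsection{Earlier results}

For smooth $d$-dimensional models with a compact parameter set,
$R_n=\frac d2\ln\frac n{2\pi}+\ln J+o(1)$, where $J$ is the Jeffreys
integral \cite{Rissanen,Grunwald}. Modified Jeffreys mixtures attain
this value for the multinomial family \cite{XieBarron} and, under
regularity conditions, for general smooth families
\cite{TakeuchiBarron}. Takeuchi and Barron also showed that outside
exponential families the prior has to leave the model. The $o(1)$
precision may require a prior that depends on $n$ \cite{WatanabeRoos}.
Exact agreement of conditional NML with a Bayes predictor occurs in only
three one-dimensional exponential families \cite{Bartlett}. Barron, Roos
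and Watanabe \cite{BRW} represent NML exactly as a mixture, but with
signed weights.

A bound for general models follows from the comparison of sampling with
and without replacement, as in Diaconis and Freedman \cite{DF}. If the
prior is the law of the empirical distribution of a sample from the NML
code on $N$ letters, one gets
\begin{equation}\label{eq:DF}
B_n\le R_N+\ln\frac{N^n}{N(N-1)\cdots(N-n+1)}.
\end{equation}
The last term has order $n^2/N$. In a parametric model $N$ must
therefore be about $n^2$, and the leading constant is doubled.

Our proof builds on two ideas from the theory of suprema of stochastic
processes. Zadik \cite{Zadik} bounded an integrated estimation error by
an expected supremum, and Liu and Zadik \cite{LiuZadik} used estimation
in Cauchy noise to reprove the Bernoulli theorem of Bednorz and
Lata{\l}a \cite{BL}. Lemmas \ref{lem:area} and \ref{lem:descr} adapt
this approach to log-likelihoods. Park and Pham \cite{ParkPham} used
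that an optimally chosen fragment of one set can be located in its union
with a random set; see \cite{BMM} for a version with truncated weights
and \cite{Pham} for a version with a constant close to one. Lemma
\ref{lem:plant} uses this idea inside an interpolation. No theorem from
these papers is needed below.

\section{Extendable codes and mixtures}\label{sec:main}

The main theorem does not refer to a model.

\begin{thm}\label{thm:main}
There is an absolute constant $C_0$ with the following property. For
every code $Q$ on $N$ letters and every $n\le N$ there is a prior $\Pi$
such that
\[
\REG_n(P,M_\Pi)\le\Bigl(1+C_0\sqrt{n/N}\Bigr)\REG_N(P,Q)
\]
for all distributions $P$ on $\A$. In particular every model satisfies
\begin{equation}\label{eq:main}
R_n\le B_n\le\Bigl(1+C_0\sqrt{n/N}\Bigr)R_N .
\end{equation}
\end{thm}

Because the theorem holds source by source, it also applies when the
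minimax regret is infinite and one conditions on an initial string. Let
$w(P)$ be the likelihood of that string and let
$\lambda=(1+C_0\sqrt{n/N})^{-1}$. If a code satisfies
$\REG_N(P,Q)+\lambda\ln w(P)\le K$ on the model, then some mixture has
conditional regret $\REG_n(P,M_\Pi)+\ln w(P)\le K/\lambda$ on the model.

The next example shows that the factor cannot be replaced by one and
that the prior cannot be confined to the model.

\begin{example}\label{ex:cells}
A \emph{cell model} has letters $(i,j)$ with $1\le j\le k_i$. Cell $i$
has a fixed probability $m_i$. The parameter is a sequence with
$\theta_i\in\{0,1,\dots,k_i\}$, and within cell $i$ the probability of
$j$ is proportional to $1+a1_{j=\theta_i}$, where $0<a\le1$ is fixed.

Take $n$ equally probable cells of size $k$. Letting $k\to\infty$ and
then $a\to0$ gives
\[
\liminf\frac{B_n}{R_N}\ge\frac1{1-(1-1/n)^N}.
\]
For large $n$ and fixed $N/n$ the right-hand side is close to
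$1/(1-\e^{-N/n})$, which is $1.58\ldots$ when $N=n$.

Take instead a single cell of size $k\to\infty$. Then
$R_n\le\ln(1+a)+o(1)$, whereas every prior on the model or on its convex
hull has $B_n(\Pi)\ge n\ln(1+a)-o(1)$.
\end{example}

\section{One prior for all sample sizes}\label{sec:one}

A set $S$ of integers has \emph{logarithmic density zero} if
$\sum_{n\in S,\,n\le t}1/n=o(\ln t)$.

\begin{thm}\label{thm:one}
For every model with $R_1<\infty$ there is a prior $\Pi$ such that for
all $n\le N$
\begin{equation}\label{eq:one}
B_n(\Pi)\le\Bigl(1+C_0\sqrt{n/N}\Bigr)R_N+2\ln(R_N+1)+C .
\end{equation}
If $R_n\to\infty$, this prior has the following properties.
\begin{enumerate}
\item If $R_{2n}/R_n\to1$, then $B_n(\Pi)/R_n\to1$.
\item If $R_n=n^{o(1)}$, then for each $\gamma>0$ we have
$B_n(\Pi)\le(1+\gamma)R_n$ outside a set of logarithmic density zero.
\end{enumerate}
If $R_n$ is bounded, there is a prior with $B_n(\Pi)-R_n\to0$.
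\end{thm}

Part 1 includes every model whose minimax regret is asymptotic to a
multiple of a power of $\ln n$, whether it is smooth, singular or
infinite-dimensional. The growth condition in part 2 cannot be relaxed
to any power of $n$.

\begin{thm}\label{thm:poly}
For each $0<\alpha<1$ there is a model on a countable alphabet such that
$R_n$ has order $n^\alpha$ and $\liminf_{n\to\infty}B_n/R_n>1$.
\end{thm}

\section{Exotic exponential families}\label{sec:exp}

Consider an exponential family
$\mathrm dP_\beta/\mathrm dP_0=\exp(\beta\cdot x)/Z(\beta)$ on
$\mathbb R^d$. We make no assumption of regularity or steepness. The
Jeffreys integral may be infinite although the minimax regret is finite
\cite{GH}, and it may stay infinite after any initial string
\cite{Harremoes}.

\begin{thm}\label{thm:exp}
Let $\mathcal P$ be any subset of an exponential family on
$\mathbb R^d$ with $R_1<\infty$. Then $R_n=O(\ln n)$, so one prior
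attains the minimax regret to first order at almost all sample sizes, in
the sense of Theorem \ref{thm:one}. If $d=1$, there is a prior such that
for all $n$
\[
B_n(\Pi)\le R_n+C\ln(R_n+2).
\]
\end{thm}

In particular the exponentiated Cauchy family of \cite{GH,Harremoes} has
an exchangeable predictor that is minimax to first order. A logarithmic
term is needed in general, even if exchangeability is given up.

\begin{example}\label{ex:exotic}
Let $P_0$ have masses proportional to $i^{-3/2}$ at the points $a_1=0$
and $a_i=2^{i(i-1)}$, $i\ge2$. The exponential family based on $P_0$ has
finite minimax regret and infinite Jeffreys integral. Every prediction
system has worst-case regret greater than $R_n+\ln R_n$ for infinitely
many $n$.
\end{example}

\section{Discussion}

For models of subpolynomial complexity, MDL and Bayesian prediction can
achieve the same worst-case regret to first order at almost all sample
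sizes, and neither Fisher information nor Laplace approximation is
needed for this. The priors come from a minimax argument and are not
explicit. They generally charge distributions outside the model, so in
an exponential family the sum need not be sufficient for the resulting
predictor. We have not determined the best error term in Theorem
\ref{thm:main}. As a function of $N/n$ its order lies between
$\e^{-N/n}$ and $\sqrt{n/N}$.

\section{Appendix}

\subsection{Proof of Theorem \ref{thm:main}}

We first reduce the theorem to an averaged inequality on a finite
alphabet. We then approximate the source by a geometric mean of
distributions that are cheap to describe. Finally, letters that the
approximation underestimates are inserted into a longer sample, and that
sample is described with $Q$.

\subsubsection*{Reduction to a finite problem}

\begin{lem}\label{lem:compact}
Consider any family of constraints
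$\REG_{n_\iota}(P_\iota,M_\Pi)\le r_\iota$ with finite $r_\iota$.
Suppose that for every measurable map from $\A$ to a finite set, every
finite subfamily can be satisfied when the $P_\iota$ are replaced by
their images. Then one prior on $\A$ satisfies all the constraints.
\end{lem}

\begin{IEEEproof}
Identify $\A$ with a Borel subset of $\mathbb K=\{0,1\}^{\mathbb N}$.
The priors for the alphabet $\mathbb K$ form a weakly compact set. For a
clopen set $F\subseteq\mathbb K^{n_\iota}$, the condition
$P_\iota^{n_\iota}(F)\le\e^{r_\iota}M_\Pi(F)$ is closed. Finitely many
such conditions involve only finitely many binary digits of each letter,
so they can be satisfied by assumption, with the remaining digits set to
zero. By compactness one prior satisfies all of them. The inequalities
extend to Borel sets by the monotone class theorem. Finally, map all
letters outside $\A$ to a fixed letter of $\A$.
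\end{IEEEproof}

Applying the same map or channel to every letter does not increase
regret. By the lemma we may therefore assume that $\A$ is finite and
that we are given finitely many distributions $p_u$, $u\in\Theta$, and
numbers $\rho_u\ge0$ with
\begin{equation}\label{eq:dom}
p_u(x^k)\le\e^{\rho_u}Q(x^k),\qquad k\le N,
\end{equation}
where $p_u(x^k)=\prod_ip_u(x_i)$. We may also assume that $p_u>0$:
replace each letter by a uniform letter with a small probability, let
this probability tend to zero, and use compactness of the set of priors.
Fix an ordering of $\Theta$ and put $\varepsilon=\sqrt{n/N}$.

We need a mixture $M$ with
$\ln p_u(x^n)-\ln M(x^n)\le(1+C_0\varepsilon)\rho_u$ for all $u$ and
$x^n$. The left-hand side is convex and lower semicontinuous in $M$, and
the mixtures form a compact convex set. By the minimax theorem it is
enough to prove, for every joint distribution of a pair
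$(\theta,X^n)\in\Theta\times\A^n$, that
\begin{equation}\label{eq:goal}
\mathcal V:=\sup_\Pi E\ln M_\Pi(X^n)\ge
E\ln p_\theta(X^n)-(1+C_0\varepsilon)r,\qquad r:=E\rho_\theta .
\end{equation}
Fix such a pair. Note that $X^n$ need not be a sample from $p_\theta$.
The auxiliary samples and noise variables below are generated from
$\theta$ with fresh randomness, so they are independent of $X^n$ given
$\theta$. We write $\ip fv=\sum_xf(x)v(x)$ and
$\operatorname{cl}(t)=\max(-1,\min(t,1))$.

Let $Y$ be a sample of size $m_0=\lfloor N/2\rfloor$ from $p_\theta$,
and let $q_0=E[p_\theta\mid Y]$. By (\ref{eq:dom}), a sample of size at
most $N$ has mutual information at most $r$ with $\theta$. The
increments of this information decrease with the sample size, so
\begin{equation}\label{eq:pred}
E\,D(p_\theta\Vert q_0)\le r/(m_0+1)\le2r/N .
\end{equation}
Put $h_u=\ln(p_u/q_0)$ and $g_u=\operatorname{cl}(h_u)$. Then
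$D(p_u\Vert q_0)=\ip{q_0}{h_u\e^{h_u}-\e^{h_u}+1}$. For real $h$ and
$g=\operatorname{cl}(h)$, each of $g^2$, $|\e^h-1-g|$, $1_{h<-1}$ and
$(1+h)\e^h1_{h>1}$ is at most $C(h\e^h-\e^h+1)$. Hence
(\ref{eq:pred}) gives
\begin{equation}\label{eq:local}
E\ip{q_0}{g_\theta^2+|\e^{h_\theta}-1-g_\theta|+1_{h_\theta<-1}}
+E\ip{p_\theta}{(1+h_\theta)1_{h_\theta>1}}\le Cr/N .
\end{equation}

\subsubsection*{Describing the source}

Define the distortion at scale $t$ by
\[
\delta_t(g,g')=N\ip{q_0}{\min\bigl(1,(g-g')^2/t^2\bigr)}.
\]
Let $\mathcal D_t$ consist of $N-1$ pairs $(\xi_i,y_i)$, where the
$\xi_i$ are a sample from $p_\theta$ and $y_i=g_\theta(\xi_i)+tZ_i$ with
independent standard Cauchy variables $Z_i$. Let $\theta_t$ be a fresh
draw from the posterior of $\theta$ given $(Y,\mathcal D_t)$.

\begin{lem}\label{lem:area}
We have $\int_0^1E\,\delta_t(g_\theta,g_{\theta_t})\dd t\le Cr$.
\end{lem}

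\begin{IEEEproof}
Use $N$ pairs, with the same $\xi_i$ and $Z_i$ for all $t$. Put
$F(u)=\frac12\sum_i\ln p_u(\xi_i)-\rho_u$ and
\[
\Phi(t)=\max_u\Bigl\{F(u)-F(\theta)
+\tfrac12\sum_i\bigl(t|Z_i|-|y_i-g_u(\xi_i)|\bigr)\Bigr\}.
\]
This function is continuous and piecewise linear, and $u=\theta$ shows
that it is nonnegative. With $s_i=\operatorname{sgn}Z_i$, its value for
large $t$ is
\[
\Phi(\infty)=\max_u\Bigl\{F(u)-F(\theta)
+\tfrac12\sum_is_i\bigl(g_u(\xi_i)-g_\theta(\xi_i)\bigr)\Bigr\}.
\]
We use the contraction argument \cite{LT}. For a symmetric sign $s$,
\[
E\max_u(a_u+sb_u)=\tfrac12\max_{u,v}(a_u+a_v+|b_u-b_v|).
\]
Since $|g_u-g_v|\le|\ln p_u-\ln p_v|$, replacing $g$ by $\ln p$ in one
summand at a time does not decrease $E\Phi(\infty)$. If $\xi^+$ is the
subsequence with $s_i=1$, then (\ref{eq:dom}) gives
\[
E\Phi(\infty)\le r+E\max_u\ln\frac{\e^{-\rho_u}p_u(\xi^+)}{p_\theta(\xi^+)}
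\le r+E\ln\frac{Q(\xi^+)}{p_\theta(\xi^+)}\le r .
\]
Let $\hat u$ be the first maximizer in $\Phi(t)$. It is a function of
$Y$ and the $N$ pairs. Put $\sigma_i=1$ if $y_i\ge g_{\hat u}(\xi_i)$
and $\sigma_i=-1$ otherwise. For almost all $t$ we have
$\Phi'(t)=\sum_i|Z_i|1_{\sigma_iZ_i<0}$, and therefore
\begin{equation}\label{eq:area}
\int_0^\infty\sum_{i=1}^NE\bigl[|Z_i|1_{\sigma_iZ_i<0}\bigr]\dd t\le r .
\end{equation}

Fix $i$ and $t$. Condition on $Y$ and the other $N-1$ pairs, and let
$\nu$ be the resulting posterior. Now $\sigma_i=\sigma(\xi_i,y_i)$ for a
fixed function $\sigma$. With $\psi(z)=|z|/(\pi(1+z^2))$, the
conditional expectation of the $i$th term is $\sum_u\nu(u)K_u$, where
\[
K_u=\sum_xp_u(x)\int\psi\Bigl(\frac{y-g_u(x)}t\Bigr)
1_{\sigma(x,y)(y-g_u(x))<0}\,\frac{\mathrm dy}t .
\]
Given $u,v,x$, put $a=|g_u(x)-g_v(x)|/t$. If $y$ lies in the middle
third of the interval between $g_u(x)$ and $g_v(x)$, then one of the
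indicators in $K_u$ and $K_v$ equals one, and both values of $\psi$ are
at least $a/(3\pi(1+a^2))$. Thus
\[
K_u+K_v\ge\frac1{18\pi}
\ip{\min(p_u,p_v)}{\min\bigl(1,(g_u-g_v)^2/t^2\bigr)} .
\]
Averaging over independent $u,v\sim\nu$ and using (\ref{eq:area}) gives
\[
\int_0^\infty N\,E\ip{\min(p_\theta,p_{\theta_t})}
{\min\bigl(1,(g_\theta-g_{\theta_t})^2/t^2\bigr)}\dd t\le36\pi r .
\]
Finally,
$q_0\le\e\min(p_\theta,p_{\theta_t})+q_01_{h_\theta<-1}
+q_01_{h_{\theta_t}<-1}$. The pairs $(\theta_t,Y)$ and $(\theta,Y)$ have
the same distribution, so (\ref{eq:local}) controls the last two terms.
\end{IEEEproof}

For $k\ge1$ choose $t_k\in[2^{-k},2^{1-k}]$ at which the integrand in
Lemma \ref{lem:area} is at most its average over that interval. Let
$T_k=\theta_{t_k}$, generated independently for different $k$ given
$(\theta,Y)$. Put $\hat g_0=0$ and $\hat g_k=g_{T_k}$, and define
\[
\eta_k=E\,\delta_{2^{-k}}(g_\theta,\hat g_k),\qquad
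I_k=I(\theta;T^k\mid Y),\qquad T^k=(T_1,\dots,T_k),
\]
with $I_0=0$.

\begin{lem}\label{lem:descr}
We have $\sum_{k\ge0}2^{-k}(\eta_k+I_k)\le Cr$.
\end{lem}

\begin{IEEEproof}
By (\ref{eq:local}) we have $\eta_0\le Cr$. Since
$\delta_{2^{-k}}\le4\delta_{t_k}$, Lemma \ref{lem:area} gives
$\sum_k2^{-k}\eta_k\le Cr$.

Fix $k\ge1$, let $\mathcal G=(Y,T^{k-1})$, and let $\theta^*$ be a fresh
draw from the posterior given $\mathcal G$. By data processing,
$I_k-I_{k-1}\le I(\theta;\mathcal D_{t_k}\mid\mathcal G)$. The letters
$\xi_i$ contribute at most $r$ to this information, because they are
independent of $\mathcal G$ given $\theta$. The divergence between
standard Cauchy distributions at distance $a$ is at most
\[
\ln E\frac{1+(Z-a)^2}{1+Z^2}=\ln(1+a^2/2).
\]
We compare the conditional law of the $y_i$ with the law centred at the
values $g_{\theta^*}(\xi_i)$ and use convexity of the divergence. This
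gives
\[
I_k-I_{k-1}\le r+N\,E\ip{p_\theta}
{\ln\bigl(1+4^k(g_\theta-g_{\theta^*})^2\bigr)} .
\]
For $|b|\le2$ we have
$\ln(1+4^kb^2)\le5\sum_{i=0}^{k-1}\min(1,4^ib^2)$. This follows by
telescoping from $\ln(1+b^2)\le2\min(1,b^2)$ and
$\ln(1+4z)-\ln(1+z)\le3\min(1,z)$. For $i<k$ the function $\hat g_i$ is
determined by $\mathcal G$, so
\[
E\,\delta_{2^{-i}}(g_\theta,g_{\theta^*})\le
2E\,\delta_{2^{-i}}(g_\theta,\hat g_i)
+2E\,\delta_{2^{-i}}(g_{\theta^*},\hat g_i)=4\eta_i .
\]
Using $p_\theta\le\e q_0+p_\theta1_{h_\theta>1}$ and (\ref{eq:local}),
we get $I_k-I_{k-1}\le C\sum_{i<k}(r+\eta_i)$. Hence
\[
\sum_k2^{-k}I_k=2\sum_{k\ge1}2^{-k}(I_k-I_{k-1})
\le C\sum_i2^{-i}(r+\eta_i)\le Cr .
\]
\end{IEEEproof}

Put $w_0=1-\varepsilon$ and $w_k=\varepsilon2^{-k}$ for $k\ge1$. These
weights sum to one, and
\begin{equation}\label{eq:info}
\sum_kw_kI_k\le C\varepsilon r .
\end{equation}

\begin{lem}\label{lem:approx}
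For $k\ge1$ there are distributions $q_k$ on $\A$, determined by
$(Y,T^k)$ and satisfying $|\ln(q_k/q_0)|\le2$, such that
$\ell=\sum_{k\ge0}w_k\ln q_k$ satisfies
\[
n\,E\ip{p_\theta}{(\ln p_\theta-\ell)_+}\le C\varepsilon r .
\]
\end{lem}

\begin{IEEEproof}
Let $b_k=\varepsilon2^{-k}$ for $k\ge0$. For $k\ge1$ define
\[
\Delta_k=\operatorname{cl}\Bigl(\frac{\hat g_k-\hat g_{k-1}}{b_k}\Bigr),
\qquad z_k=\ip{q_0}{\e^{\Delta_k}},\qquad q_k=q_0\e^{\Delta_k}/z_k .
\]
With $S=\sum_{k\ge1}b_k\Delta_k$ and $\zeta=\sum_{k\ge1}b_k\ln z_k$ we
have $|S|\le\varepsilon$ and $\ln p_\theta-\ell=h_\theta-S+\zeta$. Put
$a_k=\min(1,(g_\theta-\hat g_k)^2/b_k^2)$. Since $n=\varepsilon^2N$,
\begin{equation}\label{eq:ak}
n\,E\ip{q_0}{a_k}\le\eta_k,\qquad\text{and}\qquad
\Delta_k^2\le2a_k+8a_{k-1}.
\end{equation}
We claim that at every letter
\begin{equation}\label{eq:track}
|g_\theta-S|\le12g_\theta^2/\varepsilon+27\sum_{k\ge1}b_ka_k .
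\end{equation}
Let $j\ge0$ be the first index with $|g_\theta-\hat g_j|>b_j/3$. For
$1\le k<j$ we have $|\hat g_k-\hat g_{k-1}|\le b_k$, so
$b_k\Delta_k=\hat g_k-\hat g_{k-1}$. If there is no such $j$, then
$S=g_\theta$. If $j=0$, then
$|g_\theta-S|\le4|g_\theta|\le12g_\theta^2/\varepsilon$. If $j\ge1$,
then $a_j\ge1/9$ and $|g_\theta-S|\le b_{j-1}/3+2b_j\le27b_ja_j$. This
proves (\ref{eq:track}).

From (\ref{eq:local}), (\ref{eq:ak}), (\ref{eq:track}) and Lemma
\ref{lem:descr} we obtain
\begin{equation}\label{eq:L1}
n\,E\ip{q_0}{|g_\theta-S|+\sum_{k\ge1}b_k\Delta_k^2}\le C\varepsilon r .
\end{equation}
Since $\ln z_k\le\ip{q_0}{\Delta_k+\Delta_k^2}$ and
$\ip{q_0}{\e^{h_\theta}-1}=0$,
\[
\zeta\le\ip{q_0}{|S-g_\theta|+|\e^{h_\theta}-1-g_\theta|
+\sum_{k\ge1}b_k\Delta_k^2}.
\]
Thus $nE\zeta_+\le C\varepsilon r$. Moreover
\[
p_\theta(h_\theta-S)_+\le\e q_0|g_\theta-S|
+p_\theta(1+h_\theta)1_{h_\theta>1},
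\]
and (\ref{eq:local}) and (\ref{eq:L1}) finish the proof.
\end{IEEEproof}

\subsubsection*{Inserting letters into a longer sample}

The next lemma, together with (\ref{eq:info}) and Lemma
\ref{lem:approx}, proves (\ref{eq:goal}) and hence Theorem
\ref{thm:main}.

\begin{lem}\label{lem:plant}
We have
\[
\mathcal V\ge E\ln p_\theta(X^n)-(1+C\varepsilon)r
-\e^6n\,E\ip{p_\theta}{(\ln p_\theta-\ell)_+}-\sum_kw_kI_k .
\]
\end{lem}

\begin{IEEEproof}
\emph{Step 1: A code for count vectors.} Extend $Q$ to all lengths by
independent blocks of length $N$, and put $f_u=\ln p_u-2\rho_u/N$. For
every $j\ge0$ we have $\lceil(m_0+j)/N\rceil\le1+2j/N$. Therefore
\[
\e^{-\rho_u}p_u(y)\exp\sum_{i\le j}f_u(x_i)\le Q(y,x^j),
\qquad y\in\A^{m_0}.
\]
For a vector $v$ of letter counts write $|v|=\sum_xv(x)$ and
$v!=\prod_xv(x)!$. Let $m=\e^6n/\varepsilon=\e^6\varepsilon N$ and
\[
K(y,v)=\e^{-m}\frac{m^{|v|}}{v!}
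\max_u\Bigl\{\e^{-\rho_u}p_u(y)\,\e^{\ip{f_u}v}\Bigr\}.
\]
There are $|v|!/v!$ sequences with counts $v$, so
$\sum_{y,v}K(y,v)\le1$.

Let $A$ be the count vector of $X^n$. Given $\theta$, let $V$ have
independent Poisson coordinates with means $mp_\theta(x)$, independently
of everything else. Define
\[
L(u)=\ln\frac{p_u(Y)}{p_\theta(Y)}-\rho_u+\ip{f_u-\ln p_\theta}V .
\]
Then $\max_uL(u)=\ln\bigl(K(Y,V)/\Pr(Y,V\mid\theta)\bigr)$. By Jensen's
inequality and a direct calculation,
\begin{equation}\label{eq:L}
E\max_uL(u)\le0,\qquad EL(\theta)=-(1+2\e^6\varepsilon)r .
\end{equation}

\emph{Step 2: A moving threshold.} Let $k(s)$, $s>0$, be a nonincreasing
step function such that $\{s\mid k(s)=k\}$ has mass $w_k$ under
$\e^{-s}\dd s$. Define functions on $\A$ by
\[
\tau_s=5s+\int_s^\infty\e^{s-t}\ln q_{k(t)}\dd t .
\]
Then $\tau_0=\ell$, and for $s>0$ the function $\tau_s$ is determined by
$(Y,T^{k(s)})$. Away from the jumps of $k(s)$ its derivative is
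$\dot\tau_s=5+(\tau_s-5s)-\ln q_{k(s)}$. Now $\tau_s-5s$ is an average
of the $\ln q_k$, and these differ from each other by at most $4$. Hence
\begin{equation}\label{eq:tau}
1\le\dot\tau_s\le9,\qquad\tau_s-\ln q_{k(s)}\ge\dot\tau_s-5 .
\end{equation}
Put
\[
\Lambda_s(u)=(1+\varepsilon)L(u)+\ip{(f_u-\tau_s)_+}{A-\varepsilon V},
\qquad G_s=\max_u\Lambda_s(u).
\]
Fix $s>0$ away from the jumps, and write $k=k(s)$ and $\tau=\tau_s$. Let
$\hat u$ be the first maximizer of $\Lambda_s$, and define
\[
H=\{x\mid f_{\hat u}(x)>\tau(x)\},\qquad U=A1_H,\qquad W=V+U,
\qquad\Gamma_s=\ip{\dot\tau_s1_H}{A-\varepsilon V}.
\]

\emph{Step 3: The set $H$ is determined by $(Y,T^k,W)$.} Let
$\phi_u=f_u+\varepsilon\min(f_u,\tau)$. Up to a term that does not
depend on $u$, $\Lambda_s(u)$ equals
\[
(1+\varepsilon)(\ln p_u(Y)-\rho_u)+\ip{\phi_u}V+\ip{(f_u-\tau)_+}A .
\]
We have $\phi_u-(1+\varepsilon)\tau\le(f_u-\tau)_+$, with equality where
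$f_u\ge\tau$. Since $0\le U\le A$, the last display is at least
\[
(1+\varepsilon)(\ln p_u(Y)-\rho_u)+\ip{\phi_u}W
-(1+\varepsilon)\ip\tau U,
\]
with equality for $u=\hat u$. So $\hat u$ maximizes this lower bound,
and every maximizer of the lower bound maximizes $\Lambda_s$. Therefore
$\hat u$ is the first maximizer of
$(1+\varepsilon)(\ln p_u(Y)-\rho_u)+\ip{\phi_u}W$, an expression that
depends only on $(Y,T^k,W)$. This proves the claim.

Since $V=W-A1_H$, the map $V\mapsto W$ is injective when
$(\theta,X^n,Y,T^k)$ is fixed. Hence, at the realized values,
\begin{equation}\label{eq:inj}
\Pr(Y,T^k,W\mid\theta,X^n)=\Pr(Y,V\mid\theta)\Pr(T^k\mid\theta,Y).
\end{equation}

\emph{Step 4: A prior for each threshold.} By Step 3 the distribution
\[
P=\frac{q_k+\e^6W1_H/m}{1+\e^6W(H)/m},\qquad W(H)=\ip{1_H}W,
\]
is a function of $(Y,T^k,W)$. For each possible value $(y,t^k,w)$ of
this triple, give the corresponding $P$ the prior weight
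$K(y,w)\Pr(t^k\mid y)$. The weights sum to at most one, and any
remaining mass is placed arbitrarily. The mixture $M$ satisfies
\[
M(X^n)\ge E\Bigl[\frac{K(Y,W)\Pr(T^k\mid Y)P(X^n)}
{\Pr(Y,T^k,W\mid\theta,X^n)}\Bigm|\theta,X^n\Bigr].
\]
Jensen's inequality and (\ref{eq:inj}) give
\begin{equation}\label{eq:var}
\mathcal V\ge
E\Bigl[\ln\frac{K(Y,W)}{\Pr(Y,V\mid\theta)}+\ln P(X^n)\Bigr]-I_k .
\end{equation}
Take $u=\hat u$ in the definition of $K$ and use
$W!/V!\le\prod_xW(x)^{U(x)}$. Also use $\ln(1+z)\le z$ and
$\e^6n/m=\varepsilon$. With sums restricted to the support of $U$ where
necessary, we get
\begin{align*}
\ln\frac{K(Y,W)}{\Pr(Y,V\mid\theta)}
&\ge L(\hat u)+\ip{f_{\hat u}+\ln(m/W)}U,\\
\ln P(X^n)&\ge\ip{\ln q_k}{A-U}+\ip{6+\ln(W/m)}U-\varepsilon W(H).
\end{align*}
The terms containing $\ln(W/m)$ cancel. Since $W(H)=|U|+V(H)$ and
$\varepsilon\le1$, the bracket in (\ref{eq:var}) is at least
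\[
L(\hat u)+\ip{\ln q_k}A+\ip{f_{\hat u}-\ln q_k+5}U-\varepsilon V(H).
\]
By the two lower bounds in (\ref{eq:tau}) this is at least
\[
L(\hat u)+\ip{f_{\hat u}-\tau}U+\Gamma_s+\ip{\ln q_k}A .
\]
The definition of $\Lambda_s$ shows that
$L(\hat u)+\ip{f_{\hat u}-\tau}U\ge G_s-\varepsilon\max_uL(u)$. By
(\ref{eq:L}) we conclude that
\begin{equation}\label{eq:each}
\mathcal V\ge E\bigl[G_s+\Gamma_s+\ip{\ln q_{k(s)}}A\bigr]-I_{k(s)} .
\end{equation}

\emph{Step 5: Averaging over the threshold.} For each outcome, $G_s$ is
a maximum of finitely many Lipschitz functions of $s$. Its derivative
therefore agrees almost everywhere with that of any maximizing function.
Each $\tau_s(x)$ is strictly increasing, so $\dot G_s=-\Gamma_s$ for
almost all $s$. Both $|G_s|$ and $|\Gamma_s|$ are bounded by a fixed
multiple of $1+|V|$, uniformly in $s$. In particular
\[
\int_0^\infty\e^{-s}(G_s+\Gamma_s)\dd s=G_0 .
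\]
Integrating (\ref{eq:each}) against $\e^{-s}\dd s$ and using Fubini's
theorem gives
\[
\mathcal V\ge E\bigl[G_0+\ip\ell A\bigr]-\sum_kw_kI_k .
\]
Since $G_0\ge\Lambda_0(\theta)$ and $f_\theta\le\ln p_\theta$,
\[
G_0+\ip\ell A\ge(1+\varepsilon)L(\theta)+\ip{f_\theta}A
-\varepsilon\ip{(\ln p_\theta-\ell)_+}V .
\]
We have $\ip{f_\theta}A=\ln p_\theta(X^n)-2\varepsilon^2\rho_\theta$ and
$E[\varepsilon V\mid\theta,\ell]=\e^6np_\theta$. Taking expectations and
using (\ref{eq:L}) proves the lemma.
\end{IEEEproof}

\subsection{Further detail about Example \ref{ex:cells}}

Let $p_0$ be the member of a cell model with all $\theta_i=0$, and let
$\hat p$ be the maximized likelihood. Suppose that $X_1,\dots,X_n$ are
independent and that the average of their distributions is $p_0$. For
any distribution $P$, the numbers $E[P(X_t)/p_0(X_t)]$ have average one,
so their product is at most one. Hence $E[M(X^n)/p_0(X^n)]\le1$ for
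every mixture $M$, and
\begin{equation}\label{eq:strat}
B_n\ge\ln E\frac{\hat p(X^n)}{p_0(X^n)}
\ge E\ln\frac{\hat p(X^n)}{p_0(X^n)} .
\end{equation}
Let $N_i$ be the number of letters in cell $i$. Multinomial counts are
negatively associated \cite{JP}, so the expectation of a product of
nonnegative increasing functions of different counts is at most the
product of the expectations. For an i.i.d.\ sample this gives
\begin{equation}\label{eq:NA}
E\prod_i(1+a1_{N_i>0})\le\prod_i\bigl(1+a\Pr(N_i>0)\bigr).
\end{equation}

With $n$ equal cells, let $X_t$ be uniform in cell $t$. Then
(\ref{eq:strat}) gives $B_n\ge n\ln(1+a)-o(1)$ as $k\to\infty$. On $N$
letters, $\hat p/p_0$ is at most $(1+a)^N$, and it is at most
$\prod_i(1+a1_{N_i>0})$ if no letter is repeated. The probability of a
repetition under $p_0$ tends to zero, so (\ref{eq:NA}) gives
$R_N\le an(1-(1-1/n)^N)+o(1)$. The first claim follows.

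With one cell the same argument gives $R_n\le\ln(1+a)+o(1)$. Every $P$
in the convex hull of the model satisfies
$\sum_jP(j)^n\le k^{1-n}+((1+a)/k)^n$. Any mixture of such $P$ therefore
gives some constant sequence probability at most $(1+o(1))k^{-n}$. The
maximized likelihood of this sequence is $((1+a)/(k+a))^n$.

\subsection{Proof of Theorem \ref{thm:one}}

For an integer $j\ge1$ consider the constraints $\REG_n(P,M_\Pi)\le j$
for all $P\in\mathcal P$ and all $n$ with $B_n<j$. Finitely many of them
can be satisfied, by a prior for the largest $n$ involved. By Lemma
\ref{lem:compact} a prior $\Pi_j$ satisfies all of them. Let
$\Pi=\sum_j\Pi_j/(j(j+1))$. Taking $j=\lfloor B_n\rfloor+1$ gives
\[
B_n(\Pi)\le B_n+1+2\ln(B_n+2),
\]
and (\ref{eq:main}) gives (\ref{eq:one}).

Assume that $R_n\to\infty$. For part 1, put $N=2^ln$ in (\ref{eq:one}),
let $n\to\infty$, and then let $l\to\infty$.

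For part 2, choose $l\ge1$ and $\gamma'>0$ with
$(1+C_02^{(1-l)/2})(1+\gamma')<1+\gamma$. Call $k$ good if
$R_{2^{k+l}}\le(1+\gamma')R_{2^k}$. If $k$ is large and good, then
(\ref{eq:one}) with $N=2^{k+l}$ gives $B_n(\Pi)\le(1+\gamma)R_n$ for
$2^k\le n<2^{k+1}$. Moreover
\[
\sum_{k=0}^K\ln\frac{R_{2^{k+l}}}{R_{2^k}}
\le l\ln\frac{R_{2^{K+l}}}{R_1}=o(K),
\]
and the terms are nonnegative. So only $o(K)$ of the indices $k\le K$
fail to be good, which proves part 2.

If $R_n$ increases to a finite limit $R$, then letting $N\to\infty$ in
(\ref{eq:main}) gives $B_n\le R$. Apply Lemma \ref{lem:compact} to the
constraints $\REG_n(P,M_\Pi)\le R+1/j$ for all $P\in\mathcal P$, $n$ and
$j$. The resulting prior has $B_n(\Pi)\le R$ for all $n$.

\subsection{Proof of Theorem \ref{thm:poly}}

Take the cell model with $m_i$ proportional to $i^{-1/\alpha}$ and
$k_i=2^i$ for $i\ge1$. The quantities
\[
\Omega_n=\sum_i(1-\e^{-nm_i}),\qquad
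\Omega_n'=\#\{i\mid2\le nm_i\le3\}
\]
both have order $n^\alpha$ and do not depend on $a$. Let
$i_0=\lceil4\log_2n\rceil$, where $n\ge2$.

Let $s_i(l)$ be the Shtarkov sum for $l$ letters within cell $i$. Then
$\e^{R_n}=E\prod_is_i(N_i)$ for an i.i.d.\ sample from $p_0$. We have
$s_i(0)=1$ and $s_i(l)\le k_i+1$, so the cells $i\le i_0$ contribute
$O(\ln^2n)$ to $R_n$. For $i>i_0$ and $1\le l\le n$, a union bound for
the event that some letter occurs $h$ times gives
\[
s_i(l)\le1+a+\sum_{h\ge2}2^hk_i(n/k_i)^h\le1+a+8n^2/k_i .
\]
Using (\ref{eq:NA}) and $1-(1-m_i)^n\le1-\e^{-nm_i}+m_i$, we obtain
\[
R_n\le a\Omega_n+O(\ln^2n).
\]

For a lower bound on $B_n$, represent the cells by consecutive intervals
of lengths $nm_i$ in $[0,n[$. Choose the cell of $X_t$ by a uniform
point in $[t-1,t[$, and choose the letter uniformly within the cell,
independently for different $t$. The average distribution is $p_0$. Cell
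$i$ is occupied with probability at least $1-\e^{-nm_i}$, and it is
certainly occupied if $nm_i\ge2$. Choosing $\theta_i=0$ for $i\le i_0$
shows that
\[
\ln\frac{\hat p(X^n)}{p_0(X^n)}\ge
\sum_{i>i_0}\bigl(1_{N_i>0}\ln(1+a)-n/k_i\bigr).
\]
By (\ref{eq:strat}),
\[
B_n\ge(\Omega_n+\e^{-3}\Omega_n')\ln(1+a)-O(\ln n).
\]
For sufficiently small $a$ this gives $\liminf B_n/R_n>1$. Since
$B_n\le(1+C_0)R_n$, the two bounds also show that $R_n$ has order
$n^\alpha$.

\subsection{Proof of Theorem \ref{thm:exp}}

It is enough to prove bounds on Shtarkov integrals that are uniform over
finite submodels. Write $p_\beta$ for the density with respect to $P_0$,
and $\hat p$ for the maximized likelihood in a finite submodel.

Given $x^n$, let $\beta$ be a maximum likelihood parameter and put
$v_i=\ln(\hat p(x_i)/p_\beta(x_i))\ge0$. If some $v_i>nR_1$, then
$\hat p(x^n)\le\e^{-nR_1}\prod_i\hat p(x_i)$. Such sequences contribute
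at most one to the Shtarkov integral.

For any other sequence choose a set $I$ of at most $d+1$ indices such
that the vectors $(1,x_i)$, $i\in I$, form a basis of maximal volume for
the span of all the $(1,x_j)$. By Cramer's rule every $(1,x_j)$ is a
linear combination of them with coefficients in $[-1,1]$. Record $I$ and
the numbers $v_i$, $i\in I$, rounded down to multiples of $1/(n(d+1))$.
The number of possible records is bounded by a polynomial in $n$ that
depends only on $d$ and $R_1$.

Given the record and $(x_i)_{i\in I}$, let $\beta'$ be the first
parameter that produces the same rounded numbers. The function
$\ln p_\beta-\ln p_{\beta'}$ is affine, so its absolute value is at most
$1/n$ at every $x_j$. Hence
\[
\hat p(x^n)\le\e\prod_{i\in I}\hat p(x_i)
\prod_{j\notin I}p_{\beta'}(x_j).
\]
For each record the right-hand side has integral at most
$\e^{1+(d+1)R_1}$. This proves that $R_n=O(\ln n)$.

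Now let $d=1$ and fix a sequence $x$ of length $n$. For $j\ge0$ consider
the parameters with $\e^{-j-1}<p_\beta(x)/\hat p(x)\le\e^{-j}$. If there
are any, let $\beta_j^-$ and $\beta_j^+$ be the smallest and the
largest. For another sequence $y$ of length $n$, the function
$\ln(p_\beta(y)/p_\beta(x))$ is linear in $\beta$. For $\beta$ in class
$j$ it follows that
\[
p_\beta(x)p_\beta(y)=p_\beta(x)^2\,\frac{p_\beta(y)}{p_\beta(x)}
\le\e^{1-j}\hat p(x)\bigl(p_{\beta_j^-}(y)+p_{\beta_j^+}(y)\bigr).
\]
Sum over $j$ and integrate, first over $y$ and then over $x$. Since
$2\sum_j\e^{1-j}<9$, we get $R_{2n}\le R_n+\ln9$. Choose $l$ with
$R_n+1\le2^l<2(R_n+1)$ and put $N=4^ln$. Then $R_N\le R_n+2l\ln9$ and
$\sqrt{n/N}\,R_N\le C$, so (\ref{eq:one}) gives the result.

\subsection{Further detail about Example \ref{ex:exotic}}

Let $m_i=P_0(a_i)$. The canonical parameter is $-b$ with $b\ge0$. The
probability $p_b(a_i)$ is at most $i^{-3/2}\e^{-ba_i}$, because the
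partition function is at least $m_1$. Let $\mu_b$ be the mean and let
$N_i$ be the number of occurrences of $a_i$. From
$\sup_bp_b(x^n)\le p_0(x^n)+\int_0^\infty|\partial_bp_b(x^n)|\dd b$ we
get
\begin{equation}\label{eq:length}
\e^{R_n}\le1+\int_0^\infty E_b\Bigl|\sum_{t=1}^n(X_t-\mu_b)\Bigr|\dd b .
\end{equation}
The integrand is at most
\[
\sum_ia_iE_b|N_i-np_b(a_i)|\le
\sum_ia_i\min\Bigl(2np_b(a_i),\sqrt{np_b(a_i)}\Bigr).
\]
Therefore
\begin{equation}\label{eq:23}
\e^{R_n}\le1+2\sum_i\min\bigl(ni^{-3/2},n^{1/2}i^{-3/4}\bigr)
\le Cn^{2/3}.
\end{equation}

Let $H_l$ be the largest index $i$ such that $a_i$ occurs among the
first $8^l$ letters. For a large constant $k_0$ and $k\ge k_0$ define
\[
F_k=\{4^k<H_k\le2\cdot4^k\}\cap\bigcap_{k_0\le l<k}\{H_l>2\cdot4^l\}.
\]
These events are disjoint. Let $n=8^k$ and $4^k<j\le2\cdot4^k$, and let
$\tilde P_j$ be $P_0$ conditioned on $\{a_1,\dots,a_j\}$. Under
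$\tilde P_j^n$ we have $\Pr(H_k=j)\ge1-\e^{-nm_j}\ge c$. For $l<k$ the
indices in $]2\cdot4^l,4^{l+1}]$ have mass at least $c2^{-l}$, so
$\Pr(H_l\le2\cdot4^l)\le\exp(-c4^l)$. If $k_0$ is large enough, it
follows that $\tilde P_j^n(F_k\cap\{H_k=j\})\ge c$.

For $b=2^{-j}/a_j$ we have $ba_{j+1}=2^j$. On the support of
$\tilde P_j^n$, again for $k_0$ large,
\[
p_b(x^n)\ge\e^{-n2^{-j}}\bigl(1+\e^{-2^j}/m_1\bigr)^{-n}\tilde P_j^n(x^n)
\ge\tfrac12\tilde P_j^n(x^n).
\]
Summing over $j$ shows that the maximized likelihood has mass at least
$c4^k=cn^{2/3}$ on $F_k$. By (\ref{eq:length}) and the Cauchy--Schwarz
inequality, $\e^{R_n}\le1+n^{1/2}J$. So the Jeffreys integral $J$ is
infinite.

Suppose that a prediction system $Q$ has worst-case regret
$R_n+\Delta_k$ at $n=8^k$. Then (\ref{eq:23}) gives
$Q(F_k)\ge c\,\e^{-\Delta_k}$. The $F_k$ are disjoint, so
$\sum_k\e^{-\Delta_k}<\infty$. On the other hand (\ref{eq:23}) gives
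$\sum_k1/R_{8^k}=\infty$. Hence $\Delta_k>\ln R_{8^k}$ for infinitely
many $k$.

\end{document}
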